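# The Trade-Off Between Degree and Order in Operator Coefficient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Grcar's method oc$(k,m)$ minimizes the residual over $m$ previous solutions and the Krylov spaces of dimension $k$ generated by their residuals. Restarted gmres is the case $m=1$. Grcar suggested that convergence is governed by the product $km$. This paper proves a worst-case form of that law. It holds in exact arithmetic, for $km\ge2$, over the matrices whose fields of values lie in a convex region that has interior and excludes the origin. Up to constant factors in the exponent, $m$ steps of oc$(k,m)$ do as well as the best polynomial of degree $km$ on the region, and in the worst case no better. The constants depend only on the region's thickness. For Hermitian matrices with eigenvalues in a given compact set, and with $m$ arbitrary starting vectors, the worst convergence rate is found exactly. The formula shows that the product law fails without convexity.

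## 1. Introduction

An iterative method for nonsymmetric equations can spend its memory in two ways. It can build a long Krylov space and then restart, or it can keep a long history and discard the oldest vectors as it goes. Grcar [6] placed both choices in one family. The method oc$(k,m)$ has polynomial degree $k$ and recurrence order $m$. It stores about $km$ vectors and performs $k$ matrix-vector multiplications per step.

Grcar observed that curves of equal convergence rate look like curves of equal $km$. He thought this exchange between degree and order might be the family's most important property. His convergence theorem could not explain it, because the bound does not involve $m$.

This paper determines the exchange in the worst case. The first two results concern $km\ge2$ and matrices whose fields of values lie in a convex region $K$ that has interior and excludes $0$.

First, order can replace degree. Any $m$ consecutive steps of oc$(k,m)$ reduce the residual by at least a fixed power of the best polynomial bound of degree $km$ for $K$. The method needs no knowledge of $K$.

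Second, order can do no more. There are systems for which the method, begun from one starting vector, converges no faster than another fixed power of the same bound. Both powers are independent of $k$, of $m$, and of the distance from $K$ to the origin. Thus, for equal memory, truncating and restarting have the same worst-case cost in multiplications, within a constant factor.

Third, the worst rate for Hermitian matrices with $m$ arbitrary starting vectors is given by an exact formula. It applies to definite and indefinite spectra, provided the best polynomial bound of degree $k$ lies strictly between $0$ and $1$. It shows that no order need compensate for a low degree when the spectrum has gaps.

Section 2 reviews earlier bounds. Section 3 states the product law, and Section 4 treats Hermitian matrices. The proofs are in the appendix.

## 2. Survey

The equations are $Ax=y$, and the residual of $x_n$ is $r_n=y-Ax_n$. Scalars are complex, arithmetic is exact, and norms are 2-norms. The *field of values* is $W(A)=\{v^*Av:\|v\|=1\}$. For a compact set $K$,
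$$E_d=\min\Big\{\max_{\lambda\in K}|p(\lambda)|\;:\;\deg p\le d,\ p(0)=1\Big\}.$$

> **Oc(k, m), Minimum Residual Form, 1989.** *Choose $x_n$ to minimize $\|r_n\|$ among the vectors*
> $$\sum_{j=1}^m c_{0,j}\,x_{n-j}+\sum_{i=1}^k\sum_{j=1}^m c_{i,j}\,A^{i-1}r_{n-j},\qquad \sum_{j=1}^m c_{0,j}=1.$$
> *Start from $x_0,\dots,x_{1-m}$, or start from $x_0$ alone and omit terms with negative subscripts.*

In Grcar's terms this is the homogeneous method with the full tableau. Equivalently, $r_n$ is the shortest vector in the affine set
$$\Big\{\sum_j p_j(A)\,r_{n-j}\;:\;\deg p_j\le k,\ \sum_j p_j(0)=1\Big\}.\tag{1}$$
A member $r_n$ of this set is the shortest exactly when
$$r_n^*\,p(A)\,r_{n-j}=p(0)\,\|r_n\|^2\tag{2}$$
for every $p$ of degree at most $k$ and every $j$ that occurs in (1).

### 2a. Guarantees of Convergence

> **Grcar's Bound, 1989.** *Let $\deg P\le k$ and $P(0)=0$. If the Hermitian part of $P(A)$ is definite, with eigenvalues of magnitude at least $\mu$, then each step multiplies $\|r_n\|^2$ by at most $1-\mu^2/\|P(A)\|^2$.*

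This extends the bound of Eisenstat, Elman and Schultz [5], in which $P(A)=A$. Neither bound improves with the order.

> **Beckermann's Bound, 2005.** *Let $W(A)\subseteq K$, where $K$ is compact and convex and excludes $0$. Then $d$ steps of unrestarted gmres multiply the residual norm by at most $3e^{-dg}$, where $g$ is the value at $0$ of the Green function of $K$.*

This bound [2] has the best possible asymptotic rate. It gives no information until $d$ is about $1/g$, and limited memory matters chiefly for smaller $d$.

Loe and Morgan [15] estimate the effect of composing a preconditioning polynomial with the gmres polynomial when the spectrum is a real interval. Among recent analyses of methods with a sliding history, Lerman and Zhang [14] bound the convergence factor of Anderson acceleration by a numerical radius. He, Rebholz and Xiao [8] express the progress of nonlinear gmres through the gain realized in each step's minimization.

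### 2b. Examples of Slow Convergence

Crowder and Wolfe [3] showed that the conjugate gradient algorithm can converge only linearly when it starts in the wrong direction. Drăgănescu and Spinu [4] found shifted unitary operators for which a longer history does not speed up orthomin. Kuruzov, Dorofeev and Gasnikov [13] construct convex functions on which subspace searches with limited memory fail to accelerate. Their sequences are orthogonal to everything the method remembers, and the examples below use the same device.

None of these works gives matching upper and lower bounds in terms of both degree and order.

## 3. The Product Law

Call a compact convex set $K$ *$\alpha$-thick* if it contains a disc of radius $2\alpha\max_K|\lambda|$. Let $\kappa=\max_K|\lambda|/\min_K|\lambda|$. Thickness places no upper limit on $\kappa$.

> **Theorem 1.** *For each $\alpha>0$ there are positive constants $c$ and $C$ with the following properties. Let $K$ be compact, convex and $\alpha$-thick, with $0\notin K$, and let $km\ge2$.*
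>
> *(a) If $W(A)\subseteq K$, then for any starting vectors and every $n\ge0$, oc$(k,m)$ satisfies*
> $$\|r_{n+m}\|\le (E_{km})^{c}\,\|r_n\|.$$
>
> *(b) For every $n$ there is a system of order at most $nk+1$, with $W(A)\subseteq K$ and $y\neq0$, for which oc$(k,m)$ started from $x_0=0$ alone satisfies*
> $$\|r_n\|\ge \frac c\kappa\,(E_{km})^{Cn/m}\,\|r_0\|.$$
>
> *(The proof is in Appendix 1.)*

Define the *worst rate* by
$$\rho(k,m)=\limsup_{n\to\infty}\Big(\sup\frac{\|r_n\|}{\|r_0\|}\Big)^{1/n},$$
where the supremum is over all systems with $W(A)\subseteq K$, started from $x_0$ alone. Define the *cost* to be $k/|\log\rho(k,m)|$. This counts the multiplications needed, asymptotically, to reduce the residual by a factor $e$.

> **Corollary to Theorem 1.** *Under the same hypotheses, $(E_{km})^C\le\rho(k,m)^m\le(E_{km})^c$. Within factors that depend only on $\alpha$, the cost equals $km/|\log E_{km}|$, a function of $km$ alone.*

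Grcar considered the possibility that $\rho(k,m)=\rho(k/\ell,\ell m)$, which would make low degrees much cheaper than high ones. The Corollary shows instead that $\log\rho(k,m)$ is comparable to $\ell\log\rho(k/\ell,\ell m)$. The product $km$ governs the rate per multiplication, not the rate per step. Particular systems may still favor one division of the product over another.

Table 1 evaluates the cost for sectors. Sharper corners reward memory more. For $\theta<\pi/2$, reaching the cost of unrestarted gmres takes storage that grows as a power of $\kappa$, however that storage is divided. The first row also shows why $km=1$ is exceptional. With eigenvalues $\delta\pm i$ and equal residual components, oc$(1,1)$ has cost of order $\kappa^2$.

**Table 1.** *Cost of oc$(k,m)$, $km\ge2$, for $K=\{\delta+z:|z|\le2,\ |\arg z|\le\theta\}$ with $0<\delta\le1$. Within factors depending only on $\theta$, the cost is the larger of the two entries in a row.*

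| $\theta$ | limit set by memory | limit for unrestarted gmres |
|---|---|---|
| $\pi/2$ | $\kappa$ | $\kappa$ |
| $\pi/4$ | $\kappa/(km)^{1/2}$ | $\kappa^{2/3}$ |
| $\pi/6$ | $\kappa/(km)^{2/3}$ | $\kappa^{3/5}$ |
| any in $(0,\pi/2]$ | $\kappa/(km)^{1-2\theta/\pi}$ | $\kappa^{\pi/(2\pi-2\theta)}$ |

Two ideas give part (a). A suitable polynomial $q$ of degree $k$ confines $W(q(A))$ to a copy of the small piece of $K$ near the origin. Then any $m$ consecutive steps, whatever preceded them, form an unrestarted gmres iteration for a compression of $q(A)$. The gains from the two stages multiply.

Part (b) starts from a slow three-term recurrence whose residuals appear optimal to a method with a short memory. One tensor product stretches the recurrence until it appears optimal to a memory of length $m$. A second makes $k$ multiplications accomplish only what one did before. The main work is to keep the field of values inside $K$.

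Both parts apply to other methods. Part (a) uses only (2), so it holds for larger selection spaces, including Grcar's inhomogeneous ones. The sequences in part (b) use only the old solutions and the Krylov space of the latest residual, so (b) holds for every smaller selection space that contains these. Examples are orthomin$(m-1)$ when $k=1$ and, apart from start-up conventions, the method of Baker, Jessup and Manteuffel [1].

The best values of $c$ and $C$ are not determined here. Some thickness is necessary for part (b). If $K$ is a positive interval, then oc$(1,2)$ from one starting vector is the conjugate residual algorithm, whose cost is of order $\sqrt\kappa$.

## 4. Hermitian Matrices

The speed of the conjugate residual algorithm depends on a history that the algorithm itself created. The definition of oc$(k,m)$ also permits an arbitrary history. In that case the worst rate for Hermitian matrices can be found exactly.

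Let $T(R)$ be the matrix of order $m+1$ with entries $R^{|i-j|}$, studied by Kac, Murdock and Szegő [10].

> **Theorem 2.** *Let $K$ be a compact set of nonzero real numbers with $0<E_k<1$. There is exactly one $\rho$ in $(0,1)$ for which the 2-norm condition number satisfies*
> $$\operatorname{cond}T(\rho)=\frac{1+E_k}{1-E_k}.$$
> *For every Hermitian $A$ with eigenvalues in $K$ and any starting vectors, oc$(k,m)$ satisfies $\limsup\|r_n\|^{1/n}\le\rho$. There is such a matrix, of order at most $(k+1)m$ and with at most $k+1$ distinct eigenvalues, and there are $m$ starting vectors, for which $\|r_n\|=\rho^n$ for all $n$. (The proof is in Appendix 1.)*

When $m=1$ the equation gives the familiar $\rho=E_k$. For every $m$, the eigenvalues of $T(\rho)$ lie between the extremes $(1-\rho)/(1+\rho)$ and $(1+\rho)/(1-\rho)$ of the Poisson kernel. Hence
$$\rho\ge\frac{E_k}{1+\sqrt{1-E_k^2}}\ge\frac{E_k}{2}.$$

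The set $K$ enters Theorem 2 only through $E_k$. Features of the spectrum that polynomials of degree $k$ cannot exploit are therefore of no use at any order.

For example, let $K=\{1,\kappa\}$. Then oc$(2,1)$ solves every system in one step, but oc$(1,m)$ has the same worst rate as on the whole interval $[1,\kappa]$. The largest eigenvalue of $T(\rho)$ is at most $m+1$, so this rate is at least $1-2(m+1)/\kappa$. With arbitrary starting vectors, then, the product law fails for nonconvex spectra.

## Appendix 1. Proofs

### Proof of Theorem 1

The proof has twelve parts. Parts 1 and 2 describe the geometry, Parts 3 to 6 prove (a), and Parts 7 to 12 prove (b).

All constants depend only on $\alpha$. The notation $a\lesssim b$ means that $a$ is at most a constant times $b$, and $a\asymp b$ means $a\lesssim b\lesssim a$. The closed disc with center $z$ and radius $r$ is $D(z,r)$.

**Part 1. Normalization.** Multiplying $A$ and $K$ by a nonzero scalar changes neither the residual sequences nor $E_d$. Rotate so that the disc inside $K$ has positive center $z_1$. Let $z_0$ be the first point of $K$ on the segment from $0$ to $z_1$, and divide by $z_1-z_0$. Then $K=\delta+S$, where $0<\delta\le1/\alpha$ and
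$$0\in\partial S,\qquad D(1,\alpha)\subseteq S\subseteq D(0,1/\alpha).$$
Call a compact convex set with these properties a *shape*.

A supporting line at $0$ gives a unimodular $\omega$ with $\operatorname{Re}\omega z\ge0$ on $S$ and $\operatorname{Re}\omega\ge\alpha$. Hence the distance from $-t$ to $S$ is at least $\alpha t$ for $t>0$. Since $0\in S$, a nonnegative combination of points of $S$ with total weight at most $w$ lies in $wS$.

For $0<\sigma\le1$ put $S_\sigma=S\cap D(0,\sigma)$. The hypotheses force $\alpha<1/4$, so $(2/\sigma)S_\sigma$ is again a shape.

**Part 2. Scales.** Let $\Phi$ map the exterior of $S$ conformally onto the exterior of the unit disc, fixing $\infty$. The Green function is $g=\log|\Phi|$, extended by zero on $S$. Three published results will be used.

- *Bernstein–Walsh inequality* [16]. If $\deg p\le d$, then $|p(z)|\le e^{dg(z)}\max_S|p|$.
- *Faber polynomials.* The polynomial part $F_\nu$ of $\Phi^\nu$ satisfies $|F_\nu-\Phi^\nu|\le1$ outside $S$ [12], and $\|F_\nu(X)\|\le2$ whenever $W(X)\subseteq S$ [2].
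- *Boundary Harnack principle* [9]. Let $\sigma\le1$. If two functions are positive and harmonic in $\{|z|<\sigma\}\setminus S$ and vanish continuously on $\partial S$ there, then their ratio varies by a bounded factor on $D(0,c\sigma)\setminus S$. This applies because near $0$ the boundary of a shape is a Lipschitz graph with constants determined by $\alpha$.

If $w\in S$ and $0\le\lambda<1$, then $(1-\lambda)S+\lambda w\subseteq S$. Comparing the Green functions of these sets gives $g((1-\lambda)z+\lambda w)\le g(z)$. Put $G(t)=g(-t)$. Taking $w=0$ shows that $G$ increases, and strictly so because it is analytic. Taking $z=-t$, $\lambda=t/(1+t)$ and $w\in D(1,\alpha)$ shows that
$$g\le G(t)\quad\text{on }D(0,\alpha t/2),\qquad 0<t\le1.\tag{3}$$

Harnack's inequality in the half-plane $\operatorname{Re}\omega z<0$ gives $G(2t)\lesssim G(t)$. Also $G(1)\asymp1$, because $S$ contains $D(1,\alpha)$ and lies in a half-disc of radius $1/\alpha$ whose distance from $-1$ is at least $\alpha$.

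The Green function $g_\sigma$ of $S_\sigma$ satisfies
$$g_\sigma(-t)\asymp G(t)/G(\sigma),\qquad0<t\le\sigma\le1.\tag{4}$$
For $t\ge c\sigma$ both sides are comparable to $1$, because $(2/\sigma)S_\sigma$ is a shape. The boundary Harnack principle extends the comparison to smaller $t$.

The set $S_\sigma$ contains the interval $[0,\sigma]$, whose Green function at $-t$ is at most $2\sqrt{t/\sigma}$. Therefore $G(t)/G(\sigma)\lesssim\sqrt{t/\sigma}$. Consequently, for arguments in $(0,1]$, $G(t)\asymp G(t')$ exactly when $t\asymp t'$.

For real $d\ge1$ define $s_d\in(0,1]$ by $G(s_d)=G(1)/d$. Then $s_{2d}\asymp s_d$. Define
$$\Lambda(d)=\begin{cases}\delta/s_d&\text{if }\delta\le s_d,\\ d\,G(\delta)&\text{if }\delta>s_d.\end{cases}$$
Both expressions are comparable to $1$ when $\delta\asymp s_d$. So the first is correct up to constants whenever $\delta\lesssim s_d$, and the second whenever $\delta\gtrsim s_d$.

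Finally, let $\sigma=s_k$, let $\tilde S=(2/\sigma)S_\sigma$, and let $\tilde\delta\le1$ be comparable to $\delta/\sigma$. Mark the quantities belonging to $\tilde\delta+\tilde S$ by tildes. Formula (4) gives $\tilde G(t)\asymp k\,G(\sigma t)$ for $t\le1$. Hence $\tilde s_m\asymp s_{km}/s_k$, and
$$\tilde\Lambda(m)\asymp\Lambda(km).\tag{5}$$

**Part 3. Consecutive steps.** *Let $B=q(A)$, where $\deg q\le k$, $q(0)=0$ and $0\notin W(B)$. Let $\hat B$ be the orthogonal compression of $B$ to the span of $r_n,\dots,r_{n+m}$. Then $\|r_{n+m}\|\le\|p(\hat B)r_n\|$ whenever $\deg p\le m$ and $p(0)=1$.*

Renumber so that $n=0$. Assume $r_m\ne0$, in which case the earlier residuals are nonzero too. By (2),
$$r_i^*r_j=\|r_i\|^2,\qquad r_i^*Br_j=0,\qquad 0\le j<i\le m.$$
The matrix $[r_i^*Br_j]$ is triangular with nonzero diagonal, so the residuals are independent.

Let $V_i$ be the span of $r_0,\dots,r_i$. For $i<m$ let $N_i$ consist of the vectors in $V_m$ orthogonal to $r_{i+1},\dots,r_m$. This space has dimension $i+1$ and contains $r_j-r_{i+1}$ for $j\le i$. These vectors therefore span it, and $N_i\subseteq V_{i+1}$.

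Also $\hat BV_i\subseteq N_i$. By induction $\hat B^jr_0\in N_{j-1}$, so $\hat B^jr_0$ is orthogonal to $r_m$ for $1\le j\le m$. Thus $r_m^*p(\hat B)r_0=\|r_m\|^2$, which proves the claim.

**Part 4. A polynomial that shrinks the field of values.** *There are constants $c_0\le1\le C_0$ with the following property. If $\delta\le c_0s_d$, then some polynomial $q$ with $\deg q\le d$ and $q(0)=0$ satisfies*
$$W(q(A))\subseteq\delta/2+C_0S_{s_d}\qquad\text{whenever }W(A)\subseteq K.\tag{6}$$

It suffices to show two things for unit $x$. The number $x^*q(A)x-\delta/2$ must be a nonnegative combination of points of $S$ with total weight $\lesssim1$, and its modulus must be $\lesssim s_d$.

Let $M\ge2$ be a large constant. If $d<M$, then $s_d\asymp1$ and $q(\lambda)=\lambda$ will do. Otherwise put
$$\sigma=s_{d/M}\asymp s_d,\qquad \nu=\lfloor d/2\rfloor,\qquad X=A-\delta I.$$
Then $\nu G(\sigma)\ge MG(1)/3$.

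At the point $-\sigma$, Koebe's quarter theorem for $\Phi^{-1}$ gives $\sigma|\Phi'|\ge(|\Phi|-1)/4$. Cauchy's estimate for $F_\nu-\Phi^\nu$ then gives
$$\sigma|F_\nu'|\ge\tfrac14\,\nu\,|\Phi|^\nu\big(1-e^{-G(\sigma)}\big)-1/\alpha .$$
Moreover $|F_\nu(-\sigma)|$ is within $1$ of $e^{\nu G(\sigma)}$. So for $M$ large enough, $p=F_\nu/F_\nu(-\sigma)$ satisfies
$$\sigma|p'(-\sigma)|\ge1,\qquad\|p(X)\|\le\alpha/2,\qquad|p(-\delta)|\le2.$$

Define
$$f(z)=\frac{\sigma z}{\sigma+z},\qquad e(z)=\frac{p(z)(p(z)-1)}{\sigma p'(-\sigma)},\qquad Q=f+\frac{f^2e}{\sigma}.$$
The function $f$ is the Yosida approximation of semigroup theory. Since $e(-\sigma)=0$ and $e'(-\sigma)=1/\sigma$, the two terms of $Q$ have simple poles at $-\sigma$ with residues $-\sigma^2$ and $\sigma^2$. Thus $Q$ is a polynomial of degree at most $2\nu\le d$. Also $\|e(X)\|\le\alpha$ and $|e(-\delta)|\le6$.

Put $F=f(X)$, $u=(I+X/\sigma)^{-1}x$ and $v=(I+X^*/\sigma)^{-1}x$. Both inverses have norm at most $1/\alpha$, so $\|F\|\lesssim\sigma$. The identities $x=u+Fx/\sigma=v+F^*x/\sigma$ give
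$$x^*Fx=u^*Xu+\|Fx\|^2/\sigma=v^*Xv+\|F^*x\|^2/\sigma .$$
Let $t=(\|Fx\|^2+\|F^*x\|^2)/(2\sigma)$, so that $t\lesssim\sigma$. The term $x^*Fe(X)Fx/\sigma$ has modulus at most $\alpha t$. Averaging the two expressions for $x^*Fx$ therefore gives
$$x^*Q(X)x=\tfrac12u^*Xu+\tfrac12v^*Xv+tw\qquad\text{for some }w\in D(1,\alpha).$$
This is a combination of the required kind. Its modulus is at most $\|F\|+t\lesssim\sigma$.

Set $q(\lambda)=Q(\lambda-\delta)-Q(-\delta)$. Because $Q(-\delta)=-\delta+O(\delta^2/\sigma)$, a small $c_0$ makes $-Q(-\delta)=\delta/2+(\delta/2)w'$ with $w'\in D(1,\alpha)$. This proves (6).

**Part 5. One restart cycle.** *For $d\ge2$ there is a polynomial $p$ with $\deg p\le d$ and $p(0)=1$ such that*
$$\|p(A)\|\le e^{-c\Lambda(d)}\qquad\text{whenever }W(A)\subseteq K.\tag{7}$$

Suppose first that $\delta\le c_0s_d$. Take $q$ from Part 4 for the degree $\lfloor d/2\rfloor$. A matrix norm is at most twice the numerical radius, so $\|q(A)\|\le C_1s_d$. The matrix $Y=\omega q(A)/(2C_1s_d)$ has norm at most $1/2$ and Hermitian part at least $\mu I$, where $\mu\asymp\delta/s_d$.

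Apply the extragradient polynomial [11]. With $v=x-Yx$,
$$\|(I-Y+Y^2)x\|^2=\|x\|^2-2\operatorname{Re}v^*Yv+\|Y^2x\|^2-\|Yx\|^2\le(1-\mu/2)\|x\|^2.$$
This proves (7) in the first case.

For general $\delta$, convexity gives $K/(1+\delta)\subseteq\delta'+S$ whenever $0<\delta'\le\delta/(1+\delta)$. Take $\delta'=\min\{\delta/(1+\delta),\,c_0s_d\}$. The first case yields the bound $\exp(-c\min\{1,\delta/s_d\})$, which is (7) if $\delta\le s_d$.

If $\delta>s_d$, let $d_0$ be the least integer with $d_0\ge2$ and $s_{d_0}\le\delta$. Then $d_0\le d$ and $d_0\lesssim1/G(\delta)$. Raising the polynomial for $d_0$ to the power $\lfloor d/d_0\rfloor$ proves (7).

It follows that
$$|\log E_d|\asymp\Lambda(d),\qquad d\ge2.\tag{8}$$
One inequality is (7) for matrices of order $1$. For the other, let $\deg p\le d$ and $|p|\le1$ on $S$. The Bernstein–Walsh inequality gives $\log|p(-\delta)|\le dG(\delta)$, which suffices if $\delta\ge\alpha s_d/2$. With (3) it also gives $|p|\le e^{G(1)}$ on $D(0,\alpha s_d/2)$. For smaller $\delta$, Schwarz's lemma therefore gives $|p(-\delta)|\le1+C\delta/s_d$.

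**Part 6. Proof of (a).** By (8) it is enough to show that $m$ steps multiply the residual norm by at most $e^{-c\Lambda(km)}$.

If $m=1$, use (7). If $k=1$, use Part 3 with $B=A$ and apply (7) to $\hat B$. This is allowed because compression does not enlarge a field of values.

Now let $k,m\ge2$. If $\delta>c_0s_k$, then $m\Lambda(k)\asymp kmG(\delta)\asymp\Lambda(km)$, so (7) can be applied at each step.

If $\delta\le c_0s_k$, take $q$ from Part 4 with $d=k$, and put $B=q(A)$. By (6), $W(B)$ lies in a positive multiple of $\tilde\delta+\tilde S$, where $\tilde\delta=\delta/(C_0s_k)$. Apply (7) for this region to $\hat B$ with degree $m$. Part 3 and (5) give the result.

**Part 7. Stretching an iteration.** From here on, iterations start from one vector, and they may involve bounded operators on Hilbert space.

Let $H$ be an upper Hessenberg matrix of order $\ell$ with nonzero subdiagonal entries. Suppose it has a unit null vector $h$ with no zero entries. For $\gamma\ne0$ and an operator $B$, put
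$$\mathcal A=H\otimes I+\gamma\,e_1e_\ell^*\otimes B.\tag{9}$$

*(i) If $r_n$ are the residuals of oc$(1,m)$ for $B$, then $h\otimes r_n$ are the residuals of oc$(\ell,m)$ for $\mathcal A$.*

Indeed, $\mathcal A^i(h\otimes r)=\gamma h_\ell H^{i-1}e_1\otimes Br$ for $1\le i\le\ell$, and these vectors span $\mathbb C^\ell\otimes Br$. So the set (1) for $\mathcal A$ is
$$h\otimes(\text{affine hull of the }r_{n-j})+\mathbb C^\ell\otimes(\text{span of the }Br_{n-j}).$$
Its shortest vector is $h\otimes r_n$.

*(ii) Let $r_0,r_1,\dots$ be any sequence, and put $d_n=r_n-r_{n+1}$ and $d_{-1}=0$. Suppose $a\ne0$ and*
$$Br_n=a(d_n-\beta d_{n-1}),\qquad r_n\perp d_j\ \text{ for }n-4\le j<n.\tag{10}$$
*If $m$ is $2\ell$ or $2\ell+1$, then oc$(1,m)$ for $\mathcal A$, begun with residual $h\otimes r_0$, has residual $h\otimes r_n$ at step $n\ell$.*

Let $\Pi_j$ project onto the first $j$ coordinates. For $t=n\ell+j$ with $0\le j<\ell$, define
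$$\hat r_t=h\otimes r_n-\Pi_jh\otimes d_n,\qquad f_t=e_{j+1}\otimes d_n .$$
Then $\hat r_t-\hat r_{t+1}=h_{j+1}f_t$, and
$$\mathcal A\hat r_t=a\gamma h_\ell\,e_1\otimes(d_n-\beta d_{n-1})-H\Pi_jh\otimes d_n .$$
This is a combination of the $f_i$ with $i\ge0$ and $t-2\ell<i\le t$. The coefficient of $f_t$ is $a\gamma h_\ell$ when $j=0$ and is $-H_{j+1,j}h_j$ otherwise, so it is nonzero.

Consequently $f_t$ is a combination of $\mathcal A\hat r_t$ and at most $2\ell-1\le m-1$ immediately preceding differences. Thus $\hat r_{t+1}$ belongs to the set (1) for step $t+1$.

The $i$th block of $\hat r_t$ is $h_ir_{n+1}$ for $i\le j$ and $h_ir_n$ for $i>j$. By (10), $\hat r_t$ is orthogonal to every $f_i$ with $t-4\ell\le i<t$. Since $m+2\ell-1\le4\ell$, the span of these $f_i$ contains all directions of the set (1) for step $t$. So $\hat r_t$ is the shortest vector in that set.

**Part 8. A source of Hessenberg matrices.** Say that a point $z$ has *margin* $\eta$ if $D(z,\eta)\subseteq S$. Say that an operator has margin $\eta$ if every point of its field of values does. A convex combination of points has the corresponding combination of their margins.

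Suppose a matrix $Y$ has margin $\eta>0$, and vectors $u$, $v$ satisfy
$$\|u\|^2,\ \|v\|^2\le L,\qquad v^*p(Y)u=-p(0)\ \text{ for }\deg p\le\ell-2,\tag{11}$$
where $L\ge1$. Put
$$Z=0\oplus Y,\qquad U=\begin{bmatrix}1\\u\end{bmatrix},\qquad V=\begin{bmatrix}1\\v\end{bmatrix}.$$
Compress these to $\mathbb C\oplus\operatorname{span}\{u,\dots,Y^{\ell-2}u\}$. Compression preserves the margin of $Y$ and (11). In this part the same letters denote the compressions.

*If $-\lambda\notin S$ and $|\lambda|\le\eta/(4L)$, then there is a number $\lambda'$ with $|\lambda'-\lambda|\le4L|\lambda|^2/\eta$ and the following property. In some orthonormal basis, $H=\lambda I+Z-\lambda'UV^*$ meets the requirements of Part 7, and $UV^*=\gamma e_1e_\ell^*$ with $\gamma\ne0$.*

Since $0\in\partial S$, the distance from $0$ to $W(Y)$ is at least $\eta$. So the rational function $V^*(zI-Z)^{-1}U$ has a pole at $0$ and is not identically zero. By (11) it is $O(z^{-\ell})$ at infinity. The order of $Z$ is at most $\ell$, so the order is exactly $\ell$ and $V^*Z^{\ell-1}U\ne0$.

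Together with $V^*Z^iU=0$ for $i\le\ell-2$, this makes $U,\dots,Z^{\ell-1}U$ independent. Orthonormalize them. Then $Z$ becomes upper Hessenberg with nonzero subdiagonal, $U$ becomes a multiple of $e_1$, and $V$ becomes a multiple of $e_\ell$.

Next, $V^*(\lambda I+Z)^{-1}U=(1+\xi)/\lambda$ with $|\xi|\le2L|\lambda|/\eta\le1/2$. Put $\lambda'=\lambda/(1+\xi)$. Then $H$ annihilates $(\lambda I+Z)^{-1}U$. Let $h$ be this vector, normalized.

Back substitution shows that $h_\ell\ne0$. If $h_j=0$ for some $j<\ell$, then the trailing principal submatrix of $H$ on the indices beyond $j$ is singular. But that is also a principal submatrix of $\lambda I+Z$. Its field of values lies in $\lambda+S$, which excludes $0$. So no entry of $h$ vanishes.

**Part 9. Keeping the field of values inside.** *Let $Y$ have margin $\eta>0$, let $\|u\|^2,\|v\|^2\le L$, and form $Z$, $U$, $V$ without compression. Suppose $0\le\eta'\le\eta/2$ and*
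$$L|\zeta|\le\eta/4,\qquad\zeta\text{ has margin }\eta'+4L|\zeta|^2/\eta.\tag{12}$$
*Then $Z+\zeta UV^*$ has margin $\eta'$.*

At a unit vector with components $\xi$ and $x$, the quadratic form equals $|\xi|^2\zeta+x^*Yx$ plus an error of modulus at most
$$2\sqrt L\,|\zeta|\,|\xi|\,\|x\|+L|\zeta|\,\|x\|^2\le\frac{4L|\zeta|^2}{\eta}|\xi|^2+\frac\eta2\|x\|^2.$$
Subtracting this from the margin of the convex combination leaves at least $\eta'$.

**Part 10. Two nested scales.** Suppose $|p(0)|\le L\max_\Gamma|p|$ on a compact set $\Gamma$, for all polynomials up to some degree. By separation and Carathéodory's convexity theorem, $p(0)=\sum w_ip(z_i)$ for those polynomials, with finitely many $z_i\in\Gamma$ and $\sum|w_i|\le L$. Then (11) holds up to that degree with $Y=\operatorname{diag}(z_i)$, $u_i=\sqrt{|w_i|}$ and $\bar v_iu_i=-w_i$. This construction is used twice.

*The first scale.* Put $\sigma=s_k/2$ and $\Gamma=(1-\sigma)S+\sigma$. The points of $\Gamma$ have margin $\eta_1=\alpha\sigma$. The affine map from $S$ to $\Gamma$ sends $-\sigma/(1-\sigma)$ to $0$, and $\sigma/(1-\sigma)\le s_k$. So for degree $k$ the Bernstein–Walsh inequality allows $L_1=e^{G(1)}$. Call the resulting objects $Y_1$, $Z_1$, $U_1$, $V_1$.

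*The second scale.* Put
$$b=\frac{\alpha\eta_1}{128L_1}\asymp s_k,\qquad s=\frac{b\,s_{km}}{2s_k}\asymp s_{km},\qquad\eta_2=\frac{\alpha s}2,$$
and let $\Gamma=\phi(S_b)$, where $\phi(z)=s+z/2-z^2/(8b)$. For $z\in S_b$, the identity $z^2=2z\operatorname{Re}z-|z|^2$ gives
$$\zeta=\phi(z)=\Big(\frac12-\frac{\operatorname{Re}z}{4b}\Big)z+t,\qquad t=s+\frac{|z|^2}{8b}.$$
This is a convex combination of $z$, $1$ and $0$, so it has margin $\alpha t$.

Moreover $|\zeta|\le s+|z|\le2b$ and $|\zeta|^2\le16bt$. Hence $4L_1|\zeta|^2/\eta_1\le\alpha t/2$. Thus (12) holds with $L=L_1$, $\eta=\eta_1$ and $\eta'=\eta_2$. Both $\zeta$ and $Z_1+\zeta U_1V_1^*$ have margin $\eta_2$.

The quadratic $\phi$ vanishes at some $-s'$ with $0<s'\le2s$. By (4),
$$g_b(-s')\lesssim G(s_{km})/G(s_k)=1/m.$$
Apply the Bernstein–Walsh inequality to $p\circ\phi$ on $S_b$. For degree $m$ it allows a constant $L_2$. Call the resulting objects $Y_2$, $Z_2$, $U_2$, $V_2$.

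*Both scales together.* Put
$$Z_3=Z_1\otimes I+U_1V_1^*\otimes Z_2,\qquad U_3=U_1\otimes U_2,\qquad V_3=V_1\otimes V_2 .$$
Because $Z_2$ is diagonal, $Z_3$ is the direct sum of $0$, $Y_1$, and matrices $Z_1+\zeta U_1V_1^*$ with $\zeta\in\phi(S_b)$. So Part 9 applies to $Z_3$, $U_3$, $V_3$, with margin $\eta_2$ and $L_3=(1+L_1)(1+L_2)$.

Put $a=\alpha\eta_2/(160L_3)\asymp s_{km}$, and consider points with
$$|\operatorname{Im}\zeta|\le\tfrac\alpha2\operatorname{Re}\zeta,\qquad\delta/2\le|\zeta|\le5a.\tag{13}$$
Such a point has margin $\alpha|\zeta|/4$, and it satisfies (12) with $\eta'=\alpha|\zeta|/8$. Therefore $Z_3+\zeta U_3V_3^*$ has margin $\alpha\delta/16$ for every $\zeta$ in (13).

**Part 11. A slow recurrence.** Assume $\delta\le c_2s_{km}$ for a small constant $c_2$. Put $\beta=1-\alpha/4$, and choose $R\in[\sqrt\beta,1)$ so that
$$a(1-R)(1-\beta/R)=2\delta.$$
This is possible when $c_2$ is small. Since $1-\beta/R\ge\alpha/8$, it gives $|\log R|\lesssim\delta/s_{km}$.

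On $\ell^2$ with basis $e_0,e_1,\dots$, let $B'$ be tridiagonal with diagonal entries $1+\beta$ and off-diagonal entries $-\sqrt\beta$. Put $r_n'=\sum_{j\ge n}\beta^{j/2}e_j$, and let $d_n'$ be the differences. Direct calculation gives $B'r_n'=d_n'-\beta d_{n-1}'$ with $d'_{-1}=0$. Also $r_n'\perp d_j'$ for all $j<n$.

On $\mathbb C^8$, put $z_j=e^{i\pi j/4}$ for $0\le j\le7$, and
$$w_j=\frac{(1-R^2)\big(1-(-1)^jR^4\big)}{8\,|1-Rz_j|^2},\qquad\lambda_j=(1-Rz_j)\Big(1-\frac\beta{Rz_j}\Big).$$
Summing geometric series shows that $8w_j=\sum_{l=-3}^4R^{|l|}z_j^l$. Hence $\sum_jw_jz_j^l=R^{|l|}$ for $|l|\le4$.

Let $B''=\operatorname{diag}(\lambda_j)$, and let $r_n''$ have entries $\sqrt{w_j}\,(Rz_j)^n$ for all integers $n$. Then
$$\|r_n''\|=R^n,\qquad B''r_n''=d_n''-\beta d_{n-1}'',\qquad r_n''\perp d_j''\ \text{ for }n-4\le j<n.$$

The second sequence is slow, but it has a nonzero $d''_{-1}$. A small coupling cancels that term. With $\tau=\alpha\delta/(48L_3)$, put
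$$B=a\begin{bmatrix}B'&0\\ \tau\beta\,d_{-1}''e_0^*&B''\end{bmatrix},\qquad r_n=\begin{bmatrix}r_n'\\ \tau r_n''\end{bmatrix}.$$
These satisfy (10), and $\|r_n\|\gtrsim\delta R^n\|r_0\|$.

The operator $B$ is within $3\tau$ of the normal operator $B_0=a(B'\oplus B'')$. The spectrum of $B_0$ lies in $D(0,4a)$ and in the cone
$$\{2\delta+z:\ |\operatorname{Im}z|\le\tfrac\alpha2\operatorname{Re}z\}.\tag{14}$$
To see this, note that $a\lambda_0=2\delta$, and that the spectrum of $B'$ is real and at least $(1-\sqrt\beta)^2\ge\lambda_0$. For $j\ne0$,
$$\operatorname{Re}\lambda_j-\lambda_0\ge2\sqrt\beta\,(1-\cos\tfrac\pi4)\ge\tfrac12,\qquad|\operatorname{Im}\lambda_j|\le R-\beta/R\le\tfrac\alpha4 .$$

When $m=1$, use instead
$$B=B_0=\operatorname{diag}(2\delta,a),\qquad R=\frac{a-2\delta}{a+2\delta},\qquad r_n=R^n\big(\sqrt a,\ (-1)^n\sqrt{2\delta}\big)^T.$$
These are residuals of oc$(1,1)$. The same bounds hold for $R$, for $\|r_n\|$, and for the spectrum.

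**Part 12. Proof of (b).** Continue to assume $\delta\le c_2s_{km}$, and put $\ell=\max\{1,\lfloor m/2\rfloor\}$.

Apply Part 8 to the first scale, with order $k$ and $\lambda=\delta$, to obtain $\lambda'=\delta_1$. Apply it to the second scale, with order $\ell$ and $\lambda=\delta_1$, to obtain $\delta_2$. For small $c_2$, both $\delta_1$ and $\delta_2$ lie within $\alpha\delta/4$ of $\delta$. In particular $-\delta_1\notin S$, so both applications are legitimate.

By (14), the spectrum of $B_0-\delta_2I$ satisfies (13). The spectral theorem and Part 10 show that
$$Z_3\otimes I+U_3V_3^*\otimes(B_0-\delta_2I)$$
has margin $\alpha\delta/16$. Replacing $B_0$ by $B$ changes this operator by at most $3\tau L_3=\alpha\delta/16$, so its field of values stays in $S$.

Add $\delta I$, and compress the first two tensor factors as in Part 8. The result is an operator $A$ with $W(A)\subseteq K$. In terms of the compressed matrices,
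$$A=(\delta I+Z_1-\delta_1U_1V_1^*)\otimes I+U_1V_1^*\otimes A',$$
$$A'=(\delta_1I+Z_2-\delta_2U_2V_2^*)\otimes I+U_2V_2^*\otimes B.$$

Both operators have the form (9). For $m\ge2$, Part 7(ii) gives an oc$(1,m)$ iteration for $A'$ whose residual at step $n\ell$ has norm $\|r_n\|$. For $m=1$ this is immediate, because $A'=B$. Part 7(i) converts it to an oc$(k,m)$ iteration for $A$ with the same residual norms.

Residual norms do not increase, so after $n$ steps the relative residual is
$$\gtrsim\ \delta\,R^{\,n/\ell+1}\ \gtrsim\ \kappa^{-1}\exp\big(-Cn\Lambda(km)/m\big).$$
Each step in this construction uses only old solutions and the Krylov space of the latest residual, as asserted in Section 3.

Now suppose $\delta>c_2s_{km}$. Let $A$ be multiplication by $\delta+z$ in $L^2$ of harmonic measure on $\partial S$, as seen from $-\delta$. Let $r_0=1$. If $\deg p\le d$ and $p(0)=1$, then $p(\delta+z)/\Phi(z)^d$ is bounded and analytic outside $S$. Its mean value property gives $\|p(A)r_0\|\ge e^{-dG(\delta)}$. With $d=nk$ and $\Lambda(km)\asymp kmG(\delta)$, this gives the same lower bound.

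In either case, compress $A$ to the Krylov space of dimension at most $nk+1$ generated by the initial residual, and take that residual for $y$. The field of values stays in $K$, and the first $n$ steps are unchanged. Formula (8) finishes the proof. ∎

### Proof of the Corollary and Table 1

The Corollary follows by taking $n$th roots in Theorem 1.

For the sectors in Table 1, $\kappa\asymp1/\delta$. Put $\nu=\pi/(2\pi-2\theta)$. The function $\operatorname{Re}\,(-z)^\nu$ is positive and harmonic outside the infinite sector, and it vanishes on the sides. The boundary Harnack principle gives $G(t)\asymp t^\nu$ for $t\le1$, so $s_d\asymp d^{-1/\nu}$. By (8) the cost is comparable to $km/\Lambda(km)$, and hence to
$$\max\{\kappa\,(km)^{1-1/\nu},\ \kappa^\nu\}.\qquad∎$$

### Proof of Theorem 2

Write $E=E_k$.

**Part 1. The equation for $\rho$.** Let $t_-(R)$ and $t_+(R)$ be the extreme eigenvalues of $T(R)$. For $R<R'$, the matrix $T(R)$ is the entrywise product of $T(R')$ with $T(R/R')$. The latter is positive definite with unit diagonal. By Schur's product theorem, $t_-$ does not increase with $R$. By Perron's theorem, $t_+$ strictly increases.

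Since $T(0)=I$ and $T(1)$ is singular, the function
$$\psi(R)=(1-E)\,t_+(R)-(1+E)\,t_-(R)$$
increases strictly from a negative value to a positive one. Its only zero is $\rho$.

**Part 2. The upper bound.** The polynomial $p$ attaining $E$ may be taken real. Then $B=I-p(A)$ is Hermitian with eigenvalues in $[1-E,1+E]$. Let $R_0=\limsup\|r_n\|^{1/n}$, which is at most $E$. Suppose $R_0>\rho$.

Choose $R\in(R_0,1)$ and put $u_n=R^{-n}r_n$. For $N\ge0$ the tails $\Sigma_N=\sum_{n\ge N}\|u_n\|^2$ are finite. Put $J_N=\Sigma_N-\Sigma_{N+m}$. By (2), for $0\le j<i\le j+m$,
$$u_i^*Bu_j=0,\qquad u_i^*u_j=R^{\,i-j}\|u_i\|^2.$$

Let $b$ be a real unit vector of length $m+1$, and put $w_n=\sum_{i=0}^mb_iu_{n+i}$. Expanding and summing gives
$$\sum_{n\ge N}w_n^*Bw_n=\sum_{n\ge N}u_n^*Bu_n+O(J_N),\qquad\sum_{n\ge N}\|w_n\|^2=b^TT(R)\,b\;\Sigma_N+O(J_N).$$
The constants here depend only on $m$.

Use $B\le(1+E)I$ when $b$ is an eigenvector for $t_-$, and use $B\ge(1-E)I$ when $b$ is an eigenvector for $t_+$. Subtracting gives $\psi(R)\Sigma_N\le C_mJ_N$.

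Because $\psi(R)\ge\psi(R_0)>0$, it follows that $\Sigma_{N+m}\le\vartheta\,\Sigma_N$ for some $\vartheta<1$ independent of $R$ and $N$. Hence $R_0\le R\,\vartheta^{1/(2m)}$. Letting $R$ decrease to $R_0$ gives a contradiction.

**Part 3. Attainment.** Duality for real polynomial approximation gives at most $k+1$ points $\lambda_i\in K$, and nonzero real weights $w_i$, such that
$$p(0)=\sum w_ip(\lambda_i)\quad\text{for }\deg p\le k,\qquad\sum|w_i|=1/E.$$
The weights sum to $1$. So the positive ones total $(1+E)/(2E)$, and the negative ones total $-(1-E)/(2E)$.

With $T$ and $t_\pm$ evaluated at $\rho$, define
$$T_i=\begin{cases}w_i\,(T-t_-I)&\text{if }w_i>0,\\ w_i\,(T-t_+I)&\text{if }w_i<0.\end{cases}$$
The equation $\psi(\rho)=0$ says that $\sum T_i=T$.

Each $T_i$ is a singular, positive semidefinite Toeplitz matrix of order $m+1$. By Carathéodory's theorem on Toeplitz forms [7], it is the moment matrix of a positive measure $\mu_i$ on the unit circle with at most $m$ atoms.

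On $\bigoplus L^2(\mu_i)$, let $A$ multiply the $i$th summand by $\lambda_i$. Let $r_n$ equal $(\rho z)^n$ in every summand, for all integers $n$. Then $\|r_n\|=\rho^n$. For $1\le j\le m$ and $\deg p\le k$,
$$r_n^*\,p(A)\,r_{n-j}=\rho^{2n-j}\sum_iw_i\,\rho^j\,p(\lambda_i)=p(0)\,\|r_n\|^2,$$
which is (2).

In each summand the vectors $r_{n-1},\dots,r_{n-m}$ span the whole space. Interpolation at the $\lambda_i$ therefore gives polynomials $p_j$ of degree at most $k$ with $r_n=\sum p_j(A)r_{n-j}$. Taking the inner product with $r_n$ shows that $\sum p_j(0)=1$.

Thus $r_n$ belongs to the set (1) and is its shortest vector. The required starting vectors are $x_j=A^{-1}(y-r_j)$ for $1-m\le j\le0$. ∎
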